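# A SHORT PROOF OF THE DIEN–LUC FORMULA FOR A GENERALIZED GRADIENT OF A MARGINAL FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the optimal value

$$m(\omega):=\min\{f(\omega,x)\mid g(\omega,x)\in C\},$$

where $\omega\in R^r$ is a parameter, $x\in R^s$ and $C=R^p_-\times\{0\}^q$. We take the data to be continuously differentiable, the program to be convex in $x$ with nonempty and locally uniformly bounded feasible sets, and Robinson's regularity condition to hold. Even then $m$ may have kinks, and a method that minimizes it needs one element of Clarke's subdifferential $\partial m$ [2] at each step. The natural candidate is the $\omega$-gradient of the Lagrangian at a solution and a multiplier. It is correct when the solution or the multiplier is unique (see Gauvin–Dubeau [5], Outrata [13] and, recently, [15, Proposition 1]). It can be wrong when neither is unique [15, Appendix C]. For related work, see [1] on conservative fields, [12] on estimates of subdifferentials and [16] on lexicographic derivatives.

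Dien and Luc [4] showed how to choose the pair when $f,g$ are affine in $x$. Their main theorem [4, Proposition 3.2] obtains an element of $\partial m(\bar\omega)$ from a solution of one auxiliary linear program, provided that the value $\Phi$ of a second one is differentiable at the corresponding point. It also assumes a constant rank condition, the finiteness of $\Phi$ at certain test points, and the convexity of $m'(\bar\omega;\cdot)$. Their proof, the only one we know, starts from Janin's theorem [7] in the form given by Penot [14]. It then removes a varying set of active constraints by two continuity lemmas, and ends with convex subdifferentials and a lemma on minima of Lipschitz functions.

The proof given here rests on the single inequality (2.6). Beyond calculus and compactness, it uses only the separation theorem and linear programming duality. Active sets never vary, no sensitivity theorem is quoted, and the three additional assumptions are not needed. The same inequality gives the other gradient formula of [4], for convex programs with a smooth selection of solutions, with smoothness weakened to continuity at one point.

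The ingredients are classical. Formula (2.8) goes back to Mills [11] and Williams [17] for linear programs and to Gol'shtein [6] for convex ones. Comparing saddle points as in (2.6) is the usual way to prove it, and the device also appears in [10] and [15, Appendix C]. The last inequality in (3.6) is the comparison between the Michel–Penot derivative [9] and Clarke's. Differentiating a function that touches a minimum from above is the idea of [4, Lemma 3.3]; see [3] for subdifferentials of minima of sublinear functions. Our contribution is to combine these into a short complete proof with fewer hypotheses.

Section 2 treats convex programs. Section 3 proves the main theorem, which is Proposition 3.2 here as in [4].

## 2. Preliminary Results

Let $f:R^r\times R^s\to R$ and $g:R^r\times R^s\to R^{p+q}$ be continuously differentiable. For each $\omega$, let $f(\omega,\cdot)$ and $g_i(\omega,\cdot)$, $i\le p$, be convex, and let the other components of $g(\omega,\cdot)$ be affine. (The cone $C$ is printed with $R^p_+$ in [4], but the calculations there use $g_i\le0$, as we do.) Write $S(\omega)$ for the solution set, fix $\bar\omega$, and put $\bar S=S(\bar\omega)$. The following two conditions from [4] are in force in all our statements.

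**(B)** *The feasible sets are nonempty and uniformly bounded for $\omega$ near $\bar\omega$.*

**(R)** *$0\in\operatorname{int}\{g(\bar\omega,\hat x)+\nabla_xg(\bar\omega,\hat x)R^s-C\}$ for some $\hat x\in\bar S$.*

By (B), near $\bar\omega$ the sets $S(\omega)$ are nonempty and compact, and $m$ is bounded. Put $C^+=R^p_+\times R^q$ and

$$L(\omega,y,x)=f(\omega,x)+\langle y,g(\omega,x)\rangle,$$

$$K(\omega)=\{y\in C^+\mid L(\omega,y,x)\ge m(\omega)\ \text{ for all }x\in R^s\},\qquad \bar K=K(\bar\omega).$$

The set $K(\omega)$ is closed and convex. Since $\langle y,u\rangle\le0$ for $y\in C^+$ and $u\in C$,

$$L(\omega,y,x)\le m(\omega)\qquad\text{for }x\in S(\omega),\ y\in C^+. \tag{2.1}$$

Hence, for any $x\in S(\omega)$, the set $K(\omega)$ consists of the Kuhn–Tucker multipliers at $x$, that is, of the $y\in C^+$ with $\langle y,g(\omega,x)\rangle=0$ and $\nabla_xL(\omega,y,x)=0$.

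When $m$ is Lipschitz near $\bar\omega$, we set

$$m^\circ(\bar\omega;v)=\limsup_{\omega\to\bar\omega,\ t\to0+}\frac{m(\omega+tv)-m(\omega)}{t},$$

$$\partial m(\bar\omega)=\{\xi\mid\langle\xi,v\rangle\le m^\circ(\bar\omega;v)\text{ for all }v\in R^r\}.$$

Such an $m$ is *Lipschitz regular* at $\bar\omega$ if the one-sided directional derivative $m'(\bar\omega;\cdot)$ exists and equals $m^\circ(\bar\omega;\cdot)$.

The first lemma is standard. We prove it to keep the argument self-contained.

LEMMA 2.1. *The sets $K(\omega)$ are nonempty and uniformly bounded for $\omega$ near $\bar\omega$.*

PROOF. The convex set $\{(f(\omega,x)-m(\omega)+\tau,\ g(\omega,x)-u)\mid x\in R^s,\ \tau>0,\ u\in C\}$ does not contain the origin. Separation gives a unit vector $(\lambda,y)\in R_+\times C^+$ with

$$\lambda[f(\omega,x)-m(\omega)]+\langle y,g(\omega,x)\rangle\ge0\qquad\text{for all }x. \tag{2.2}$$

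There is $\delta>0$ such that $\lambda\ge\delta$ for all such vectors and all $\omega$ near $\bar\omega$. Otherwise, passing to a limit in (2.2) gives a unit vector $y\in C^+$ with $\langle y,g(\bar\omega,\cdot)\rangle\ge0$. This function is nonpositive at $\hat x$, so it vanishes there together with its gradient. Then $\langle y,\cdot\rangle\ge0$ on the set in (R), which forces $y=0$, a contradiction.

Dividing (2.2) by $\lambda$ shows that $K(\omega)\ne\emptyset$. For any $y\in K(\omega)$, the vector $(1,y)/\|(1,y)\|$ satisfies (2.2), so $\|y\|\le1/\delta$. ∎

We can now define the continuous function

$$h(x,w)=\max_{y\in\bar K}\ \langle\nabla_\omega L(\bar\omega,y,x),w\rangle. \tag{2.3}$$

LEMMA 2.2. *The function $m$ is Lipschitz near $\bar\omega$. As $\omega\to\bar\omega$, the points of $S(\omega)$ and $K(\omega)$ approach $\bar S$ and $\bar K$ uniformly. For fixed $w$, as $\omega\to\bar\omega$ and $t\to0+$, we have, uniformly in $x$,*

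$$\frac{m(\omega+tw)-m(\omega)}{t}\le h(x,w)+o(1)\qquad\text{for }x\in S(\omega), \tag{2.4}$$

$$\frac{m(\bar\omega+tw)-m(\bar\omega)}{t}\ge h(x,w)+o(1)\qquad\text{for }x\in S(\bar\omega+tw). \tag{2.5}$$

PROOF. Let $\omega,\omega'$ lie in a small ball about $\bar\omega$, and let $x\in S(\omega)$, $y\in K(\omega')$. The definition of $K(\omega')$, inequality (2.1) and the mean value theorem give

$$m(\omega')-m(\omega)\le L(\omega',y,x)-L(\omega,y,x)=\langle\nabla_\omega L(\theta,y,x),\omega'-\omega\rangle \tag{2.6}$$

for some $\theta\in[\omega,\omega']$. The gradient is bounded by (B) and Lemma 2.1, and the two parameters can be exchanged, so $m$ is Lipschitz. Since $m$ is continuous, the conditions defining $S(\omega)$ and $K(\omega)$ pass to the limit as $\omega\to\bar\omega$. Together with boundedness, this proves the second assertion.

The gradient $\nabla_\omega L$ is uniformly continuous on bounded sets. So, as $\omega,\omega'\to\bar\omega$, we may replace $\theta$ by $\bar\omega$, and $y$ by its nearest point in $\bar K$, on the right of (2.6), with an error $o(1)\|\omega'-\omega\|$. Taking $\omega'=\omega+tw$ gives (2.4). Taking $\omega=\bar\omega+tw$, $\omega'=\bar\omega$ and a $y\in\bar K$ that attains the maximum in (2.3) gives (2.5). ∎

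The next result contains Proposition 2.1 and Remark 2.1 of [4]. It is not needed for the main theorem.

PROPOSITION 2.1. *Suppose that there is a local selection $x(\omega)\in S(\omega)$ which is continuous at $\bar\omega$, and let $\bar x=x(\bar\omega)$. Then $m$ is Lipschitz regular at $\bar\omega$ and*

$$\partial m(\bar\omega)=\{\nabla_\omega L(\bar\omega,y,\bar x)\mid y\in\bar K\}. \tag{2.7}$$

PROOF. Inserting the selection in (2.4) and (2.5) gives

$$m^\circ(\bar\omega;w)\le h(\bar x,w)\le\liminf_{t\to0+}\frac{m(\bar\omega+tw)-m(\bar\omega)}{t}.$$

Hence $m'(\bar\omega;\cdot)$ exists and $m'(\bar\omega;\cdot)=m^\circ(\bar\omega;\cdot)=h(\bar x,\cdot)$. The last function is the support function of the compact convex set on the right of (2.7). ∎

Without a selection, the same two estimates give Gol'shtein's formula.

PROPOSITION 2.2. *For every $w\in R^r$, the derivative $m'(\bar\omega;w)$ exists and*

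$$m'(\bar\omega;w)=\min_{x\in\bar S}h(x,w). \tag{2.8}$$

PROOF. By (2.4) with $\omega=\bar\omega$, the upper limit of the difference quotient is at most this minimum. By (2.5), its lower limit is at least this minimum, because the points of $S(\bar\omega+tw)$ approach $\bar S$. ∎

## 3. The Linear Case

From now on,

$$f(\omega,x)=\langle c(\omega),x\rangle,\qquad g_i(\omega,x)=\langle a_i(\omega),x\rangle+\alpha_i(\omega),\quad i=1,\dots,p+q,$$

with continuously differentiable coefficients. The symbols $c,a_i,c',a_i',\alpha_i'$ without an argument denote values and derivatives at $\bar\omega$, and $*$ denotes transposition.

Let $I$ be the set of $i\le p$ for which $g_i(\bar\omega,\cdot)$ vanishes on $\bar S$. These are exactly the inequalities active at any point of the relative interior $\operatorname{ri}\bar S$. For $z\in R^{p+q}$, let $\Phi(z)$ be the value of the linear program

$$Q(z)\qquad\begin{cases}\text{minimize }\langle c,v\rangle\ \text{ over }v\in R^s\text{ subject to}\\ \langle a_i,v\rangle\le z_i\ \ (i\in I),\qquad\langle a_j,v\rangle=z_j\ \ (j>p).\end{cases}$$

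Define $z(w,x)\in R^{p+q}$ by

$$z_i(w,x)=-\langle a_i'w,x\rangle-\langle\alpha_i',w\rangle. \tag{3.1}$$

The auxiliary linear program of [4], denoted there by $(L^w_{\bar\omega})$, is

$$(P_w)\qquad\begin{cases}\text{minimize }\langle c'w,x\rangle+\langle c,v\rangle\ \text{ over }(x,v)\text{ subject to}\\ x\in\bar S,\qquad v\text{ feasible for }Q(z(w,x)).\end{cases}$$

PROPOSITION 3.1. *The function $\Phi$ is finite everywhere. For every $w$, the program $(P_w)$ has a solution, and its value is $m'(\bar\omega;w)$.*

PROOF. The Kuhn–Tucker conditions at a point of $\operatorname{ri}\bar S$ read

$$\bar K=\Big\{y\ \Big|\ c+\sum_iy_ia_i=0,\quad y_i\ge0\ \ (i\in I),\quad y_i=0\ \ (i\le p,\ i\notin I)\Big\}.$$

This is the feasible set of the dual of $Q(z)$, and it is nonempty and compact by Lemma 2.1. By linear programming duality, $Q(z)$ has a solution and

$$\Phi(z)=\max_{y\in\bar K}\ \langle-y,z\rangle. \tag{3.2}$$

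Since $\langle\nabla_\omega L(\bar\omega,y,x),w\rangle=\langle c'w,x\rangle-\langle y,z(w,x)\rangle$, it follows that

$$h(x,w)=\langle c'w,x\rangle+\Phi(z(w,x)). \tag{3.3}$$

The right side is the minimum over $v$ in $(P_w)$ with $x$ fixed. Now apply (2.8). ∎

We come to the main theorem.

PROPOSITION 3.2. *Let $w_0\in R^r$, let $(\bar x,\bar v)$ solve $(P_{w_0})$, and suppose that $\Phi$ is differentiable at $z^0=z(w_0,\bar x)$. Then*

$$\xi:=[c']^*\bar x-\sum_{i=1}^{p+q}\nabla_{z_i}\Phi(z^0)\big([a_i']^*\bar x+\alpha_i'\big)\in\partial m(\bar\omega). \tag{3.4}$$

PROOF. By (3.1), (3.3) and the chain rule, $h(\bar x,\cdot)$ is differentiable at $w_0$ with gradient $\xi$. By (2.8), (3.3) and the optimality of $\bar x$,

$$m'(\bar\omega;\cdot)\le h(\bar x,\cdot),\qquad\text{with equality at }w_0. \tag{3.5}$$

Fix $d\in R^r$ and $\tau>0$, and put $\omega_t=\bar\omega+t(w_0-\tau d)$. Then

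$$\begin{aligned}h(\bar x,w_0)-h(\bar x,w_0-\tau d)&\le m'(\bar\omega;w_0)-m'(\bar\omega;w_0-\tau d)\\&=\lim_{t\to0+}\frac{m(\omega_t+t\tau d)-m(\omega_t)}{t}\ \le\ \tau\,m^\circ(\bar\omega;d).\end{aligned} \tag{3.6}$$

Dividing by $\tau$ and letting $\tau\to0+$ gives $\langle\xi,d\rangle\le m^\circ(\bar\omega;d)$. Since $d$ is arbitrary, $\xi\in\partial m(\bar\omega)$. ∎

Formula (3.2) also yields the test for differentiability given in [4, Proposition 3.3 and Corollary 3.1].

COROLLARY 3.1. *Let $(\bar x,\bar v)$ solve $(P_{w_0})$, and let $z^0=z(w_0,\bar x)$. Suppose that the vectors $a_i$ of the constraints of $Q(z^0)$ active at $\bar v$, equalities included, are linearly independent. Let $\bar y$ be the multiplier of $Q(z^0)$, extended by zeros. Then $\nabla\Phi(z^0)=-\bar y$ and*

$$[c']^*\bar x+\sum_{i=1}^{p+q}\bar y_i\big([a_i']^*\bar x+\alpha_i'\big)\in\partial m(\bar\omega).$$

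PROOF. The maximizers in (3.2) at $z^0$ are the multipliers of $Q(z^0)$ at its solution $\bar v$, so by independence $\bar y$ is the only one. The maximum may be taken over the finitely many vertices of $\bar K$. Hence $\Phi(z)=-\langle\bar y,z\rangle$ near $z^0$, and Proposition 3.2 applies. ∎

REMARK 3.1. Corollary 3.1 of [4] is printed with a minus sign before the sum. Substituting $\nabla\Phi(z^0)=-\bar y$ in (3.4) shows that the sign should be a plus.

REMARK 3.2. Condition (R) is a standing assumption in [4], but it is not repeated in Propositions 3.1 and 3.2 there. Nothing is lost by our using it, because it follows from their finiteness assumption. That assumption makes $Q(z)$ feasible at the coordinate vectors and at $(-1,\dots,-1)$. The $z$ for which $Q(z)$ is feasible form a convex cone, so $Q(z)$ is feasible for every $z$. If $v$ is feasible for $Q(z)$ and $\hat x\in\operatorname{ri}\bar S$, then

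$$g(\bar\omega,\hat x)+t\nabla_xg(\bar\omega,\hat x)v-tz\in C\qquad\text{for small }t>0.$$

The convex set in (R) is therefore absorbing, and so is a neighborhood of the origin.

REMARK 3.3. Linearity was used only to express $h$ by (3.3). For the convex programs of Section 2, the lines (3.5)–(3.6) show that $\nabla_wh(\bar x,w_0)\in\partial m(\bar\omega)$ whenever $\bar x$ minimizes $h(\cdot,w_0)$ on $\bar S$ and this gradient exists.

REMARK 3.4. Proposition 3.2 applies to more problems than the theorem of [4]. Let $\bar\omega=0\in R^2$, and minimize $x_2$ subject to

$$\omega_1x_1+\omega_2\le x_2,\qquad2\omega_1x_1-\omega_2\le x_2,\qquad-1\le x_1\le1,\qquad x_2\le1.$$

Conditions (B) and (R) hold. Both $\bar S=[-1,1]\times\{0\}$ and $\bar K$ are segments, and near the origin

$$m(\omega)=\max\{\omega_2-|\omega_1|,\ -\omega_2-2|\omega_1|\}.$$

The function $m'(0;\cdot)$ is not convex. The constant rank condition also fails, since the gradients $(\omega_1,-1)$ and $(2\omega_1,-1)$ are dependent only at $\omega_1=0$. Here $\Phi(z)=\max\{-z_1,-z_2\}$. For $w_0=(1,1)$ we find $\bar x=(-1,0)$ and $(z^0_1,z^0_2)=(0,3)$, so (3.4) gives $(-1,1)\in\partial m(0)$.

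REMARK 3.5. The generic existence of smooth selections, announced without proof as Proposition 3.4 of [4], is the subject of [8]. We neither use it nor reprove it.

## References

[1] J. Bolte, E. Pauwels and C. Traoré, *The adjoint state method for parametric definable optimization without smoothness or uniqueness*, arXiv:2603.26503 (2026).

[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[3] V. F. Demyanov and V. A. Roshchina, *Generalized subdifferentials and exhausters*, Vladikavkaz. Mat. Zh. **8** (2006), no. 4 (in Russian).

[4] P. H. Dien and D. T. Luc, *On the calculation of generalized gradients for a marginal function*, Acta Math. Vietnam. **18** (1993), no. 2.

[5] J. Gauvin and F. Dubeau, *Differential properties of the marginal function in mathematical programming*, Math. Progr. Study **19** (1982), 101–119.

[6] E. G. Gol'shtein, *Theory of Convex Programming*, Transl. Math. Monographs **36**, Amer. Math. Soc., Providence (1972).

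[7] R. Janin, *Directional derivative of the marginal function in nonlinear programming*, Math. Progr. Study **21** (1984), 110–126.

[8] D. T. Luc and P. H. Dien, *Differentiable selection of optimal solutions in parametric linear programming*, Proc. Amer. Math. Soc. **125** (1997), 883–892.

[9] P. Michel and J.-P. Penot, *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes*, C. R. Acad. Sci. Paris Sér. I **298** (1984), 269–272.

[10] P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica **70** (2002), 583–601.

[11] H. D. Mills, *Marginal values of matrix games and linear programs*, in: Linear Inequalities and Related Systems, Ann. of Math. Studies **38**, Princeton (1956), 183–193.

[12] B. S. Mordukhovich, N. M. Nam and N. D. Yen, *Subgradients of marginal functions in parametric mathematical programming*, Math. Program. **116** (2009), 369–396.

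[13] J. V. Outrata, *On generalized gradients in optimization problems with set-valued constraints*, Math. Oper. Res. **15** (1990), 626–639.

[14] J.-P. Penot, *Differentiability of relations and differential stability of perturbed optimization problems*, SIAM J. Control Optim. **22** (1984), 529–551.

[15] M. S. Ramadan, P. Dinenis and M. Anitescu, *Control and estimation co-design via envelope-theorem gradients*, arXiv:2609.36090 (2026).

[16] Y. Song and P. I. Barton, *Generalized derivatives of optimal-value functions with parameterized convex programs embedded*, J. Global Optim. (2024).

[17] A. C. Williams, *Marginal values in linear programming*, J. Soc. Indust. Appl. Math. **11** (1963), 82–94.
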